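# Tight Regret Bounds for High-Confidence ε-Best Arm Identification in Concave and Lipschitz Star-Concave Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ε-best arm identification at confidence $1-\delta$ when the arms form a convex body in $\mathbb R^d$, the rewards lie in $[0,1]$, and the cost is the cumulative regret up to the stopping time. For continuous concave mean rewards, we give an $(\varepsilon,\delta)$-PAC algorithm with expected regret
$$O\Big(\frac{d^2}{\varepsilon}\Big(\log\frac1\delta+d\log\frac2\varepsilon\Big)\Big).$$
The implied constant is absolute, and the expected number of pulls obeys the same bound with $\varepsilon^2$ in the denominator. For Lipschitz means, concavity can be weakened to star-concavity about a best arm, and the Lipschitz constant enters only the second logarithm.

Conversely, take any concave Bernoulli instance with means in $[1/4,3/4]$ and a smooth, nondegenerate interior maximum. For small $\varepsilon$ and $\delta\le1/4$, every $(\varepsilon,\delta)$-PAC algorithm for concave means incurs regret $\Omega(d^2\varepsilon^{-1}\log(1/\delta))$ and makes $\Omega(d^2\varepsilon^{-2}\log(1/\delta))$ pulls on that instance. Both costs are therefore determined up to absolute constants on these instances once $\log(1/\delta)\ge d\log(2/\varepsilon)$.

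The main tool is a variance inequality for random star-concave functions, proved with the ground state of a Schrödinger operator. The algorithm is not computationally efficient, and we do not settle the case of constant confidence.

## 1 Introduction

An experiment that must end with a reliable recommendation can be charged for its length or for the reward it forgoes. Jin, Yang and Tan [12] study the second cost for ε-best arm identification (ε-BAI) with $K$ unrelated arms. They show that the regret up to stopping grows like a constant times $\log(1/\delta)$. For Gaussian rewards they determine this constant, which is a sum with one term per suboptimal arm.

In many experiments the arms are points of a continuum, and only the shape of the response is known in advance. Treating the points of a grid as unrelated arms gives a sum with exponentially many terms in the dimension. We ask what the constant becomes when the shape is used.

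**Dose Finding.** Suppose that a treatment combines $d$ drugs and that each patient receives one vector of doses. An investigator may be unwilling to assume a parametric model, but willing to assume diminishing returns, that is, a concave success probability. The regret is then the expected number of successes lost before a nearly optimal combination is certified.

The dependence on $d$ is the main unresolved issue for concave bandits. Over a horizon $T$, the minimax regret is known to lie between $d^{4/3}\sqrt T$ and $d^{3/2}\sqrt T$, up to logarithmic factors [2, 21]. We show that at high confidence the dependence can be determined with no logarithmic gap. Our contributions, all for rewards in $[0,1]$, are the following.

1. In Section 4, we prove lower bounds of order $d^2\varepsilon^{-1}\log(1/\delta)$ on the regret and $d^2\varepsilon^{-2}\log(1/\delta)$ on the sample complexity. They hold at *every* regular concave Bernoulli instance (Definition 4.1), for small $\varepsilon$ and $\delta\le1/4$.

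2. In Section 5.1, we prove a variance inequality. Suppose that a random function takes finitely many values, each continuous and star-concave with maximum at least $v$. Then at some arm, its mean plus $72(d+1)$ standard deviations is at least $v$. The order $d$ is optimal.

3. In Sections 5.2 and 5.3, we use this inequality to construct `Bet+Bisect`. It works on every convex body, for continuous concave means and for Lipschitz star-concave means. Its guarantees hold at every $\delta$, and their $\log(1/\delta)$ terms match both lower bounds up to absolute constants.

## 2 Related Work

**Best Arm Identification.** For finitely many arms, the sample complexity as $\delta\downarrow0$ was characterized by Garivier and Kaufmann [9], and by Degenne and Koolen [7] when several answers are correct. Regret up to stopping was analyzed by Yang, Tan and Jin [24] for $\varepsilon=0$ and by Jin, Yang and Tan [12] for $\varepsilon>0$. We adopt the objective of [12].

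**Convex Bandits.** Agarwal et al. [1] obtained $\sqrt T$ regret with polynomial dependence on $d$. Bubeck and Eldan [4] and Lattimore [14] constructed exploratory distributions for convex functions, and our variance inequality is a dual statement of this kind. Lattimore and György [16] reached the leading term $\widetilde O(d^{3/2}\sqrt T)$ in the unconstrained stochastic problem. Bakhtiari, Jamieson, Lattimore and Ratliff [2] proved this rate for adversarial losses. The lower bound of order $d^{4/3}\sqrt T$ is due to Rajaraman and Han [21]. Carpentier et al. [5] give sharp optimization rates in one dimension, and the preprint [25] reports a sample complexity below cubic in $d$.

The exponent $2$ has appeared before in lower bounds. Bakhtiari, Lattimore and Szepesvári [3] showed that the information ratio can be of order $d^2$, up to logarithms, and our alternative instances adapt their construction. He and Zhang [11] prove confidence-dependent minimax lower bounds in which the product $d^2\log(1/\delta)$ already occurs. They also show that one-point gradient descent is optimal on the ball when $\log(1/\delta)\ge d$ and $T\le d^3\log(1/\delta)$.

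Our lower bound differs in applying to each regular instance and in allowing unlimited free pulls of the best arm. Our main contribution is the upper bound. We know of no earlier bound on general convex bodies whose coefficient of $\log(1/\delta)$ is $O(d^2/\varepsilon)$ without logarithmic factors, and of no comparable bound for nonconcave means.

**Star-Convex Optimization.** Star-convexity was introduced by Nesterov and Polyak [20]. Lee and Valiant [17] optimize such functions in polynomial time from accurate evaluations. Their method varies the width of a Gaussian blur, which is related in spirit to the dilation step in our proof.

**Exploration by Optimization.** We turn the variance inequality into a sampling rule by a minimax argument. This technique comes from Lattimore and György [15], Foster et al. [8], and Xu and Zeevi [23].

## 3 Problem Definition

The arm set $\mathcal X\subset\mathbb R^d$ is compact and convex, with nonempty interior. An instance has a continuous mean function $f:\mathcal X\to[0,1]$. Pulling $A_t\in\mathcal X$ yields a reward $r_t\in[0,1]$ whose conditional mean, given $A_t$ and the past, is $f(A_t)$. We write $f^*=\max f$ and $\Delta_f(x)=f^*-f(x)$.

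A policy consists of a possibly randomized sampling rule, a stopping time $\tau$, and an output $x_{\rm out}\in\mathcal X$. Its regret is
$$R_f(\tau)=\sum_{t\le\tau}\Delta_f(A_t).$$

**Definition 3.1.** A policy is **$(\varepsilon,\delta)$-PAC** on a class of instances if, on each of them, it stops almost surely and $\mathbb P_f(\Delta_f(x_{\rm out})\le\varepsilon)\ge1-\delta$.

**Definition 3.2.** A function $f$ is **anchored at** $(y,v)\in\mathcal X\times\mathbb R$ if
$$f((1-t)x+ty)\ge(1-t)f(x)+tv\qquad\text{for all }x\in\mathcal X,\ t\in[0,1].\tag{1}$$
It is **star-concave** if it is anchored at $(x^*,f^*)$ for some maximizer $x^*$.

A concave $f$ is anchored at $(y,v)$ whenever $f(y)\ge v$. Condition (1) is preserved by lowering $v$ and by averaging functions. Star-concavity is much weaker than concavity. For example, $1-\|x\|\,\omega(x/\|x\|)$ is star-concave about the origin for every angular profile $\omega\ge0$.

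Let $\mathcal F_{\rm cc}$ be the class of concave instances. For $\Lambda\ge1$, let $\mathcal F_\Lambda$ consist of $\mathcal F_{\rm cc}$ together with all star-concave instances whose Lipschitz constant is at most $\Lambda/\operatorname{diam}(\mathcal X)$. Concave instances need no Lipschitz bound, so for them one may take $\Lambda=1$. Throughout, $c$ and $C$ denote positive absolute constants.

## 4 Lower Bounds

### 4.1 Regular Instances

**Definition 4.1.** An instance is **regular** if its rewards are Bernoulli, $f$ is concave with values in $[1/4,3/4]$, and $f$ has an interior maximizer near which it is $C^2$ with negative definite Hessian.

Every convex body carries regular instances, such as suitably scaled quadratics.

### 4.2 Lower Bound on Regret

**Theorem 4.2.** *For each regular instance $f$ there is $\varepsilon_0(f)>0$ with the following property. If $\varepsilon\le\varepsilon_0(f)$ and $\delta\le1/4$, then every policy that is $(\varepsilon,\delta)$-PAC on the Bernoulli instances in $\mathcal F_{\rm cc}$ satisfies*
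$$\mathbb E_f[R_f(\tau)]\ \ge\ \mathbb E_f\sum_{t\le\tau}\min\{\varepsilon,\Delta_f(A_t)\}\ \ge\ c\,\frac{d^2}{\varepsilon}\log\frac1\delta.\tag{2}$$
*For $f(x)=3/4-\|x\|^2$ on the ball $\{\|x\|^2\le1/2\}$, one may take $\varepsilon_0=1/(400d)$.*

The proof is in Appendix B. It hides a better arm in a random direction, at distance of order $\sqrt{d\varepsilon}$ from the maximizer. At any fixed arm, this changes the mean by only $O(\varepsilon/d)$ in root mean square. As in [12], the alternatives leave the mean of the best arm unchanged, because pulling that arm costs no regret.

### 4.3 On the Sample Complexity

The middle term of (2) is at most $\varepsilon\,\mathbb E_f[\tau]$, which gives the next bound.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, $\mathbb E_f[\tau]\ge c\,d^2\varepsilon^{-2}\log(1/\delta)$.*

## 5 The Proposed Algorithm: `Bet+Bisect`

### 5.1 High Level Overview

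The algorithm locates $f^*$ by bisection. To test a level $v$, it tries to earn an average reward close to $v$. It must succeed whenever $f^*$ is somewhat larger than $v$, so that a failure certifies an upper bound on $f^*$.

Suppose first that $f$ is drawn from a known prior under which $f^*\ge v$. The following theorem provides an arm at which any shortfall from $v$ is compensated by uncertainty, and hence by information. Set
$$B=72(d+1).$$

**Theorem 5.1** (Variance inequality)**.** *Let $f_1,\dots,f_N:\mathcal X\to\mathbb R$ be continuous, with $f_i$ anchored at $(y_i,v)$. For a probability vector $\pi$, put*
$$\bar f=\sum_i\pi_if_i,\qquad s=\Big(\sum_i\pi_i(f_i-\bar f)^2\Big)^{1/2}.$$
*Then some $x\in\mathcal X$ satisfies $\bar f(x)+B\,s(x)\ge v$.*

**Idea of the proof.** We lift $v-f_i$ to a homogeneous function on a cone, where (1) becomes monotonicity in one direction. We truncate the lift of $v-\bar f$ and use it as a potential. We then consider the density that minimizes Fisher information plus expected potential, which is the square of a Schrödinger ground state.

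If the potential is nearly monotone in a direction, the logarithm of this density has little curvature in that direction. If the theorem failed, this would hold in enough directions to make the Fisher information small and the potential nearly constant. Contracting the density toward the apex of the cone would then lower its energy, contradicting minimality. Appendix D gives the proof.

**Removing the prior.** Two lemmas, proved in Appendix C.3, turn Theorem 5.1 into a sampling rule. The first reduces the possible anchors to a finite set.

**Lemma 5.2.** *For $\eta\in(0,1)$ there is $Y\subset\mathcal X$ with $|Y|\le(7\Lambda/\eta)^d$ such that every $f\in\mathcal F_\Lambda$ is anchored at $(y,f^*-\eta)$ for some $y\in Y$.*

Given a finite $Y\subset\mathcal X$ and $v,\eta\in(0,1)$, put
$$\lambda=\frac{\eta}{4B^2},\qquad\beta=1-e^{-\lambda\eta/2}.$$
Let $\mathcal Q$ be the set of probability vectors on $Y$ with all entries at least $\beta/|Y|$. A *move* is a triple $(x,q^0,q^1)\in\mathcal X\times\mathcal Q^2$. It prescribes pulling $x$ and adopting the weights $q^b$ after the binary outcome $b$. Write $P_f(1|x)=f(x)$ and $P_f(0|x)=1-f(x)$.

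**Lemma 5.3.** *For each $q\in\mathcal Q$ there is a distribution $\mathsf M_{v,\eta}(q)$ over moves, measurable in $q$, such that*
$$\mathbb E_{(x,q^0,q^1)\sim\mathsf M_{v,\eta}(q)}\sum_{b\in\{0,1\}}P_f(b|x)\,e^{\lambda(v-b-\eta)}\sqrt{q_y/q^b_y}\ \le\ 1\tag{3}$$
*for all $y\in Y$ and all continuous $f:\mathcal X\to[0,1]$ anchored at $(y,v)$.*

Thus a sustained shortfall from $v$ forces the weight of the true anchor to grow. Since that weight cannot exceed one, the shortfall is limited.

### 5.2 The Proposed Algorithm

Let $Y$ be the set from Lemma 5.2 with tolerance $\varepsilon/96$. Define
$$H=\lceil\log_{4/3}(8/\varepsilon)\rceil,\qquad\delta'=\frac{\delta\varepsilon}{4H},\qquad L=\log\frac{|Y|}{\delta'},$$
$$w_k=(3/4)^k,\qquad\eta_k=w_k/12,\qquad n_k=\lceil4B^2L/\eta_k^2\rceil,$$
$$m=\lceil8\varepsilon^{-2}\log(16/\delta)\rceil,\qquad J=\lceil4\log(4/\delta)\rceil.$$

**Algorithm 1** `Bet+Bisect`

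**Input:** $\mathcal X,\varepsilon,\delta,\Lambda$.

1. Set $a=0$, and let the list $P$ contain one arbitrary arm.
2. **For** $k=0,\dots,H-1$:
   - Set $v=a+w_k/2$ and $S=0$. Let $q$ be uniform on $Y$.
   - Repeat the following round up to $n_k$ times. Draw $(x,q^0,q^1)\sim\mathsf M_{v,\eta_k}(q)$, pull $x$, and observe $r$. Draw $b\sim\mathrm{Bernoulli}(r)$, then set $q\leftarrow q^b$ and $S\leftarrow S+v-b$. If $S>2\eta_kn_k$, *abort* the phase.
   - If the phase was not aborted, set $a\leftarrow a+w_k/4$ and replace $P$ by the list of its $n_k$ pulled arms.
3. **For** $j=1,\dots,J$: draw $x$ uniformly from $P$ and pull it $m$ times. If its average reward is at least $a+w_H-\varepsilon/2$, **return** $x$.
4. **Return** the last arm drawn.

**Comparison with `KLUCB+Greedy` [12].** That algorithm certifies its answer with a separate confidence bound for each competitor. Here one aborted phase bounds the means of all arms at once. The abort rule also limits the regret of the phase.

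### 5.3 Main Results

The following results are proved in Appendix C.

**Theorem 5.4.** *Let $\mathcal X\subset\mathbb R^d$ be a convex body, $\Lambda\ge1$, and $\varepsilon,\delta\in(0,1)$. For rewards in $[0,1]$, `Bet+Bisect` is $(\varepsilon,\delta)$-PAC on $\mathcal F_\Lambda$. Every $f\in\mathcal F_\Lambda$ satisfies*
$$\mathbb E_f[R_f(\tau)]\le C\,\frac{d^2}{\varepsilon}\Big(\log\frac1\delta+d\log\frac{2\Lambda}\varepsilon\Big),\tag{4}$$
$$\mathbb E_f[\tau]\le C\,\frac{d^2}{\varepsilon^2}\Big(\log\frac1\delta+d\log\frac{2\Lambda}\varepsilon\Big).\tag{5}$$

**Corollary 5.5.** *In the same setting, for each horizon $T\ge2$ there is a policy such that, for every $f\in\mathcal F_\Lambda$, with probability at least $1-\delta$,*
$$R_f(T)\le Cd\sqrt{T\big(\log(1/\delta)+d\log(2\Lambda T)\big)}.$$

These bounds have three consequences for optimality.

1. Let $f$ be regular, $\varepsilon\le\varepsilon_0(f)$, $\delta\le1/4$, and $\log(1/\delta)\ge d\log(2\Lambda/\varepsilon)$. Among $(\varepsilon,\delta)$-PAC policies on $\mathcal F_{\rm cc}$ or $\mathcal F_\Lambda$, the least regret at $f$ is $\Theta(d^2\varepsilon^{-1}\log(1/\delta))$, with absolute constants. The minimax regret over either class has the same order.
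2. In that regime the least sample complexity is $\Theta(d^2\varepsilon^{-2}\log(1/\delta))$, and one policy attains both orders. Any conflict between the two costs, such as the one found in [12] for finitely many arms, is confined to constant factors.
3. The proof of Theorem 5.4 uses Theorem 5.1 only through $B$, and it gives a coefficient $O(B^2/\varepsilon)$ for $\log(1/\delta)$. By Theorem 4.2, Theorem 5.1 therefore fails for $B=o(d)$, even for concave functions.

## 6 Conclusion and Future Work

At high confidence and small $\varepsilon$, certifying an ε-best arm of a concave function with bounded rewards costs regret of order $d^2\varepsilon^{-1}\log(1/\delta)$, both in the worst case and at each regular instance. For Lipschitz means, a concavity inequality toward a single best arm suffices for the same upper bound.

Three questions remain. First, we make no claim that the term $d^3\varepsilon^{-1}\log(2\Lambda/\varepsilon)$ in (4) is optimal. Second, the sampling rule comes from a minimax theorem and keeps exponentially many weights, so an efficient version would be valuable. Third, our absolute constants are large, and the exact coefficient of $\log(1/\delta)$ is still to be found.

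## A Useful Inequalities and Equalities

We use Ville's inequality, Hoeffding's lemma, and the maximal Azuma–Hoeffding inequality. Let $\mathrm{kl}$ denote the Bernoulli divergence, which satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$.

**Lemma A.1** (Change of measure; cf. [13, Lemma 1])**.** *Let $f,g$ be Bernoulli instances with means in $(0,1)$, and let $\tau$ be almost surely finite under both. For any event $E$ determined at time $\tau$,*
$$\mathbb E_f\sum_{t\le\tau}\mathrm{kl}(f(A_t),g(A_t))\ge\mathrm{kl}(\mathbb P_f(E),\mathbb P_g(E)).$$

This is the chain rule followed by data processing, neither of which needs a finite arm set.

For measurable $V:\mathbb R^k\to[0,1]$, define
$$\mathcal E_V(\psi)=4\int\|\nabla\psi\|^2+\int V\psi^2,\qquad\mu(V)=\inf\{\mathcal E_V(\psi):\psi\in H^1(\mathbb R^k),\ \|\psi\|_2=1\}.$$
Spreading $\psi$ out shows that $\mu(V)\le1$. We write $\operatorname{Lap}$ for the Laplacian.

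**Lemma A.2** (Ground states)**.** *Suppose that $V$ is smooth, equals $1$ outside a compact set, and has $\mu=\mu(V)<1$. Then the infimum is attained by a smooth $\psi>0$ satisfying $-4\operatorname{Lap}\psi+V\psi=\mu\psi$. The derivatives of $U=-2\log\psi$ of orders one to three are bounded.*

Existence, smoothness and positivity are in [18, Chapter 11], applied to the potential $(V-1)/4$. Harnack's inequality and interior Schauder estimates [10, Theorem 8.20 and Chapter 6] give $|D^j\psi|\le C_{j,V}\,\psi$ on all of $\mathbb R^k$, which is the last assertion.

Write $\langle\phi\rangle=\int\phi\,\psi^2$. The eigenvalue equation and integration by parts give
$$V-\mu=\|\nabla U\|^2-2\operatorname{Lap}U,\tag{6}$$
$$\langle\partial_e\phi\rangle=\langle\phi\,\partial_eU\rangle.\tag{7}$$
Identity (7) holds for every bounded $C^1$ function $\phi$ with bounded gradient, since then $\phi\psi^2\in W^{1,1}(\mathbb R^k)$.

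## B Proof of the Lower Bound

The proof rests on the following construction, adapted from [3]. For $\xi\in\{-1,1\}^d$ and $z\in\mathbb R^d$, let
$$\varrho=\sqrt{36d+3},\qquad h_\xi(z)=(\varrho-\|z-6\xi\|)_+,\qquad Q_\xi(z)=\|z\|^2-h_\xi(z)^2.$$

**Lemma B.1.** *The function $Q_\xi$ is convex, and $Q_\xi(z)\ge-1$ for $\|z\|\le3/2$. For uniformly random $\xi$ and every $z$,*
$$\mathbb E_\xi\big(h_\xi(z)^2-h_\xi(0)^2\big)^2\le Cd^{-2}\min\{1,\|z\|^2\}.$$

### B.1 Proof of Theorem 4.2

The problem is invariant under affine maps, so assume that the maximizer is $0$ and $\nabla^2f(0)=-2I$. Let $\alpha=1/(150d)$. Choose $\varepsilon_0\le1/(400d)$ so that the ball of radius $13\sqrt{d\varepsilon_0}$ lies in $\mathcal X$ and, on this ball,
$$2(1-\alpha)I\preceq-\nabla^2f\preceq2(1+\alpha)I.$$
In the quadratic example, $\varepsilon_0=1/(400d)$ works.

On the ball we have $(1-\alpha)\|x\|^2\le\Delta_f(x)\le(1+\alpha)\|x\|^2$. Moreover, $\Delta_f$ is nondecreasing along rays from $0$. Hence every ε-best arm has $\|x\|\le\frac32\sqrt\varepsilon$, and
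$$\Delta_f(x)\ge\tfrac12\min\{\varepsilon,\|x\|^2\}\qquad(x\in\mathcal X).\tag{8}$$

**The alternatives.** Define
$$f_\xi(x)=f(x)+(1-\alpha)\varepsilon\,h_\xi(x/\sqrt\varepsilon)^2-c_0,\qquad c_0=(1-\alpha)\varepsilon\,h_\xi(0)^2.$$
We have $|f_\xi-f|\le39d\varepsilon\le1/8$, so $f_\xi$ takes values in $[1/8,7/8]$. On the ball of radius $13\sqrt{d\varepsilon}$,
$$f_\xi(x)=\big[f(x)+(1-\alpha)\|x\|^2\big]-(1-\alpha)\varepsilon\,Q_\xi(x/\sqrt\varepsilon)-c_0,\tag{9}$$
which is concave. Outside a compact subset of the interior of that ball, $f_\xi=f-c_0$. Thus $f_\xi$ is locally concave along every segment, and hence concave.

**The answers are disjoint.** If $x$ is ε-best for $f$, then (9) and Lemma B.1 give $f_\xi(x)\le f^*+\varepsilon-c_0$. On the other hand,
$$f_\xi(6\sqrt\varepsilon\,\xi)\ge f^*-36(1+\alpha)d\varepsilon+(1-\alpha)(36d+3)\varepsilon-c_0\ge f^*+\tfrac52\varepsilon-c_0.$$
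No arm is therefore ε-best for both $f$ and $f_\xi$.

**Change of measure.** Apply Lemma A.1 to the event that the output is ε-best for $f$. For $\delta\le1/4$,
$$10\,\mathbb E_f\sum_{t\le\tau}(f_\xi(A_t)-f(A_t))^2\ge\mathrm{kl}(1-\delta,\delta)\ge\tfrac14\log\tfrac1\delta.\tag{10}$$
By Lemma B.1 and (8), every $x\in\mathcal X$ satisfies
$$\mathbb E_\xi(f_\xi(x)-f(x))^2\le\frac{C\varepsilon}{d^2}\min\{\varepsilon,\|x\|^2\}\le\frac{2C\varepsilon}{d^2}\min\{\varepsilon,\Delta_f(x)\}.$$
Averaging (10) over $\xi$ proves (2). □

### B.2 Proof of Lemma B.1

The value $h_\xi(z)$ is the distance from $z$ to $\{w:\|w-6\xi\|\ge\varrho\}$. Hence $Q_\xi(z)$ is the supremum of $2w\cdot z-\|w\|^2$ over that set, so $Q_\xi$ is convex.

Next, $h_\xi(0)=3/(\varrho+6\sqrt d)\le1/(4\sqrt d)$, and $h_\xi$ is 1-Lipschitz. Therefore $Q_\xi(z)\ge-\|z\|/2-1/16$, which is at least $-1$ for $\|z\|\le3/2$.

For $z\ne0$, put $Z=\xi\cdot z/\|z\|$. Then
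$$h_\xi(z)=\frac{(3+12\|z\|Z-\|z\|^2)_+}{\varrho+\|z-6\xi\|}\le\frac{3+36Z^2}{6\sqrt d}\le\frac{1+6Z^2}{\sqrt d}.$$
For $\|z\|\le1$, we also have
$$|h_\xi(z)-h_\xi(0)|\le\frac{\big|12\|z\|Z-\|z\|^2\big|}{6\sqrt d+\|z-6\xi\|}\le\frac{\|z\|(1+2|Z|)}{\sqrt d}.$$
So $|h_\xi(z)^2-h_\xi(0)^2|$ is always at most $(1+6Z^2)^2/d$. For $\|z\|\le1$ it is also at most $2\|z\|(1+2|Z|)(1+6Z^2)/d$. By Khintchine's inequality, the moments of $Z$ up to order eight are bounded by an absolute constant. □

## C Proof of Correctness, Regret Bound and Sample Complexity of `Bet+Bisect`

### C.1 Proof of Theorem 5.4

**One phase.** Condition on the history before phase $k$, and write $\eta=\eta_k$ and $n=n_k$. Let $x_t,b_t,S_t,q_t$ denote the arm, outcome, sum and weights after $t$ rounds of the phase. Given $x_t$ and the past, $b_t$ is Bernoulli with mean $f(x_t)$.

Suppose that $f^*\ge v+\eta$. Since $\eta>\varepsilon/96$, Lemma 5.2 gives $y\in Y$ such that $f$ is anchored at $(y,v)$. By (3),
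$$e^{\lambda(S_t-\eta t)}\,q_{t,y}^{-1/2}$$
is a nonnegative supermartingale starting at $\sqrt{|Y|}$. Ville's inequality and $q_{t,y}\le1$ show that, with probability at least $1-\delta'$,
$$S_t\le\eta t+L/\lambda\le2\eta n\qquad\text{throughout the phase.}$$

Each of the following statements thus fails with conditional probability at most $\delta'$. For the second, use Azuma–Hoeffding and $e^{-2\eta^2n}\le\delta'$.

- (i) If $f^*\ge v+\eta$, the phase is not aborted.
- (ii) Throughout the phase, $\sum_{j\le t}(b_j-f(x_j))\le\eta n$.

Let $\mathcal G$ be the event that both hold in all phases. Then $\mathbb P_f(\mathcal G^c)\le2H\delta'=\delta\varepsilon/2$.

**The bisection invariant.** On $\mathcal G$, after $k$ phases,
$$f^*\le a+w_k\qquad\text{and}\qquad\frac1{|P|}\sum_{x\in P}f(x)\ge a.\tag{11}$$
This holds for $k=0$. If phase $k$ is aborted, (i) gives $f^*<v+\eta\le a+w_{k+1}$, while $a$ and $P$ are unchanged. Otherwise $S_n\le2\eta n$, and (ii) shows that the average of $f$ over the new list is at least $v-3\eta=a+w_k/4$. In this case the upper end of the interval is unchanged. This proves (11).

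**Cost of the phases.** At all times $S_t\le2\eta n+1$. On $\mathcal G$, the regret of phase $k$ is therefore
$$\sum_{j\le t}\big[(f^*-v)+(v-b_j)+(b_j-f(x_j))\big]\le6\eta n+(2\eta n+1)+\eta n\le10\eta n,$$
where $t$ is its length. The $\eta_k$ decrease geometrically and exceed $\varepsilon/96$. Hence the phases have total regret at most $CB^2L/\varepsilon$ on $\mathcal G$, and total length at most $CB^2L/\varepsilon^2$ always. Since $\mathbb P_f(\mathcal G^c)\le\varepsilon$, their expected regret is at most $CB^2L/\varepsilon$.

**The final selection.** Condition on an outcome of the phases in $\mathcal G$, and put $\bar a=a+w_H$. By (11), $\bar a-f$ is nonnegative and has average at most $w_H\le\varepsilon/8$ over $P$. By Markov's inequality, a drawn arm has $f(x)\ge\bar a-\varepsilon/4$ with probability at least $1/2$. Such an arm is rejected with probability at most $e^{-m\varepsilon^2/8}\le1/2$.

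Each trial therefore ends the algorithm with conditional probability at least $1/4$. The expected number of trials is at most $4$, and all $J$ trials fail with probability at most $(3/4)^J\le\delta/4$.

An arm that is not ε-best has mean below $\bar a-\varepsilon$, so it is accepted with probability at most $e^{-m\varepsilon^2/2}\le\delta/16$. The overall error probability is at most
$$\mathbb P_f(\mathcal G^c)+\frac\delta4+4\cdot\frac\delta{16}\le\delta.$$

On $\mathcal G$, each trial has conditional expected regret at most $m\varepsilon/8$. The event $\mathcal G^c$ contributes at most $(\delta\varepsilon/2)Jm\le C\varepsilon m$ to both the expected length and the expected regret of the selection. The selection thus uses at most $Cm$ pulls and $C\varepsilon m$ regret in expectation.

Finally, $m\le CL/\varepsilon^2$ and $L\le C(\log(1/\delta)+d\log(2\Lambda/\varepsilon))$. This proves (4) and (5). □

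### C.2 Proof of Corollary 5.5

Put $L_T=\log(1/\delta)+d\log(2\Lambda T)$ and $\varepsilon=d\sqrt{L_T/T}\ge T^{-1/2}$. If $\varepsilon\ge1$, the claim follows from $R_f(T)\le T$.

Otherwise run the phases, then cycle through $P$, stopping at time $T$. On $\mathcal G$, the phases cost at most $Cd^2L_T/\varepsilon=C\varepsilon T$. If they finish before time $T$, then $|P|\le T$, and each full or partial pass through $P$ costs at most $\varepsilon|P|/8$ by (11). The passes add at most $\varepsilon T/4$. □

### C.3 Proofs of Supporting Lemmas

*Proof of Lemma 5.2.* Following [22], Fubini's theorem gives
$$\int_{\mathcal X}\operatorname{vol}(\mathcal X\cap(2z-\mathcal X))\,dz=2^{-d}\operatorname{vol}(\mathcal X)^2.$$
So for some $z\in\mathcal X$, the symmetric convex set $D=(\mathcal X-z)\cap(z-\mathcal X)$ has volume at least $2^{-d}\operatorname{vol}(\mathcal X)$.

Let $Y_1\subset(1-\eta)\mathcal X+\eta z$ be maximal subject to $y-y'\notin\eta D$ for distinct points. The sets $y+\frac\eta2D$ are disjoint and lie in $\mathcal X$, so $|Y_1|\le(4/\eta)^d$. If $f$ is concave with maximizer $x^*$, maximality gives a point
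$$y\in Y_1\cap\big((1-\eta)x^*+\eta z+\eta D\big)\subset(1-\eta)x^*+\eta\mathcal X.$$
Then $f(y)\ge f^*-\eta$, so $f$ is anchored at $(y,f^*-\eta)$.

Let $Y_2\subset\mathcal X$ be a Euclidean net of radius $\eta\operatorname{diam}(\mathcal X)/\Lambda$ with $|Y_2|\le(3\Lambda/\eta)^d$. For a Lipschitz star-concave $f\in\mathcal F_\Lambda$, take $y\in Y_2$ nearest to $x^*$. Then
$$f((1-t)x+ty)\ge f((1-t)x+tx^*)-t\eta\ge(1-t)f(x)+t(f^*-\eta).$$
The set $Y=Y_1\cup Y_2$ has the required properties. □

*Proof of Lemma 5.3.* The move space is compact, and the sum in (3) is continuous in the move for each pair $(y,f)$. We apply Fan's minimax theorem [19] to distributions over moves and finite mixtures of pairs. It then suffices to find, for each finite mixture, one move whose average payoff is at most $1$.

The payoff is affine in $f$, and averaging preserves (1). We may therefore assume that the mixture gives weight $p_y>0$ to a single function $f_y$, for each $y$ in a subset of $Y$. Put
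$$\pi_y=p_y^{2/3}q_y^{1/3}/Z,\qquad Z=\sum_yp_y^{2/3}q_y^{1/3}\le1,$$
where the inequality is Hölder's. Theorem 5.1 gives $x$ with $v-\bar f(x)\le Bs$, where $s=s(x)$.

Write $P_y(b)=P_{f_y}(b|x)$ and $\bar P(b)=P_{\bar f}(b|x)$. With $\pi_y=0$ off the support, choose
$$q_y^b=(1-\beta)\frac{\pi_yP_y(b)}{\bar P(b)}+\frac\beta{|Y|}.$$
An outcome with $\bar P(b)=0$ contributes nothing, and its $q^b$ may be arbitrary. Since $p_y\sqrt{q_y}=(Z\pi_y)^{3/2}$, the average payoff is at most
$$e^{\lambda\eta/4}\sum_be^{\lambda(v-b-\eta)}\sum_y\pi_y\sqrt{P_y(b)\bar P(b)}.$$
The inner sum equals
$$\bar P(b)-\tfrac12\sum_y\pi_y\Big(\sqrt{P_y(b)}-\sqrt{\bar P(b)}\Big)^2\le\bar P(b)-\frac{s^2}8\le\bar P(b)\,e^{-s^2/8}.$$
By Hoeffding's lemma, the logarithm of the average payoff is at most
$$-\tfrac34\lambda\eta+\lambda Bs-\frac{s^2}8+\frac{\lambda^2}8\le-\tfrac34\lambda\eta+2\lambda^2B^2+\frac{\lambda^2}8\le0.$$

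The distributions satisfying (3) thus form a nonempty compact set for each $q$. This correspondence has a closed graph, so it admits a Borel selection. □

## D Proof of the Variance Inequality

We need two lemmas, proved in Appendix D.2. The first is a form of the leverage-score reweighting of Cohen et al. [6].

**Lemma D.1.** *Let $z_1,\dots,z_N\in\mathbb R^n$ be nonzero, and let $\pi$ be a positive probability vector. There are a nonempty index set $I$, a linear isomorphism $\Phi:\operatorname{span}\{z_i:i\in I\}\to\mathbb R^k$, and numbers $0<\ell_i\le n\pi_i$ such that the unit vectors $e_i=\Phi z_i/\|\Phi z_i\|$ satisfy*
$$\sum_{i\in I}\ell_ie_ie_i^\top=I_k.$$

The second is the key estimate. It does not require the potential to be convex.

**Lemma D.2.** *Let $V$ and $U$ be as in Lemma A.2, and let $e$ be a unit vector. Let $W$ be smooth and bounded, with bounded gradient and $\partial_eW\le0$. Then*
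$$\langle(\partial_eU)^2\rangle\le\langle|\partial_e^2U|\rangle\le4\,\langle(V-W)^2\rangle^{1/2}.$$

### D.1 Proof of Theorem 5.1

Discard the indices with $\pi_i=0$, and put $n=d+1$, $g_i=v-f_i$ and $\bar g=v-\bar f$. Suppose that the theorem fails. By compactness,
$$\min_{\mathcal X}\bar g>0,\qquad\rho:=\max_{\mathcal X}\frac s{\bar g}<\frac1{72n}.\tag{12}$$

**Step 1: lifting.** Apply Lemma D.1 to $z_i=(1,y_i)$. Let $\Omega$ be the convex cone generated by $\{z_i:i\in I\}$. Every nonzero point of $\Omega$ has the form $z=(u,ux)$ with $u>0$ and $x\in\mathcal X$. Define
$$F(z)=u\,\bar g(x),\qquad G_i(z)=u\,g_i(x),\qquad F(0)=G_i(0)=0.$$
Condition (1) says that $g_i((1-t)x+ty_i)\le(1-t)g_i(x)$. Taking $t=h/(u+h)$ gives
$$G_i(z+hz_i)\le G_i(z)\qquad(z\in\Omega,\ h>0,\ i\in I).$$

Identify the span of $\Omega$ with $\mathbb R^k$ through $\Phi$, so that $\Omega$ has nonempty interior. Let $\chi(t)=\min\{1,\max\{0,t\}\}$. On $\Omega$, set
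$$V_0=\chi(F),\qquad W_{0,i}=\chi(G_i),$$
and set both functions equal to $1$ outside $\Omega$.

Each $W_{0,i}$ is nonincreasing in the direction $e_i$ on all of $\mathbb R^k$, because a line in that direction never leaves $\Omega$ after entering it. By (12), $V_0=1$ outside a compact set. For $F>0$ we have $|\chi(F)-\chi(G)|\le|1-G/F|$, as one checks separately for $F\le1$ and $F>1$. Consequently,
$$\sum_{i\in I}\pi_i(V_0-W_{0,i})^2\le\rho^2\qquad\text{everywhere}.\tag{13}$$

**Step 2: choosing the scale.** Consider the infimum of $4\kappa\|\nabla\psi\|_2^2+\int V_0\psi^2$ over $\|\psi\|_2=1$. It is concave, hence continuous, in $\kappa>0$.

It tends to $0$ as $\kappa\downarrow0$, since $V_0$ is arbitrarily small on suitable open balls in $\Omega$. It tends to $1$ as $\kappa\to\infty$. Indeed, $\{V_0<1\}$ lies in a slab of some width $R$, and the mass of $\psi^2$ in that slab is at most $2R\|\nabla\psi\|_2$.

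After multiplying $\Phi$ by a positive scalar, which changes neither $e_i$ nor $\ell_i$, we may therefore assume that
$$\mu(V_0)=\tfrac12.$$

**Step 3: the potential is nearly constant.** Convolve $V_0$ and each $W_{0,i}$ with the same smooth probability density, supported in a ball of radius $\theta$. Call the results $V_\theta$ and $W_{\theta,i}$. Monotonicity is preserved, and so is (13), by Jensen's inequality.

As $\theta\downarrow0$, we have $V_\theta-V_0\to0$ in $L^p$ for every finite $p\ge1$. The Sobolev and Hölder inequalities give
$$\sup\Big\{\int|V_\theta-V_0|\psi^2:\|\psi\|_2=1,\ \|\nabla\psi\|_2\le1\Big\}\longrightarrow0.\tag{14}$$
All near-minimizers of the two energies belong to this set, so $\mu_\theta:=\mu(V_\theta)\to1/2$. For small $\theta$, Lemma A.2 supplies a ground state $\psi_\theta$, with corresponding $U$ and $\langle\cdot\rangle$.

By (6) and Lemma D.1,
$$V_\theta-\mu_\theta=\sum_{i\in I}\ell_i\big((\partial_{e_i}U)^2-2\partial_{e_i}^2U\big).$$
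Lemma D.2, the bound $\ell_i\le n\pi_i$, Cauchy–Schwarz and (13) now yield
$$\langle|V_\theta-\mu_\theta|\rangle\le12\sum_{i\in I}\ell_i\langle(V_\theta-W_{\theta,i})^2\rangle^{1/2}\le12n\rho=:D.$$
Since $4\|\nabla\psi_\theta\|_2^2=\mu_\theta-\langle V_\theta\rangle$, we conclude with (14) that
$$4\|\nabla\psi_\theta\|_2^2\le D,\qquad\langle|V_0-\tfrac12|\rangle\le D+o(1),\qquad\mathcal E_{V_0}(\psi_\theta)=\tfrac12+o(1).\tag{15}$$

**Step 4: contraction.** Fix $\gamma>1$. If $V_0(z)<1$, homogeneity gives $V_0(z/\gamma)=V_0(z)/\gamma$. If $V_0(z)=1$, then $V_0(z/\gamma)\le1$. In both cases,
$$V_0(z/\gamma)\le V_0(z)-(1-\gamma^{-1})\big(\tfrac12-|V_0(z)-\tfrac12|\big).$$
Evaluate $\mathcal E_{V_0}$ at the normalized function $z\mapsto\gamma^{k/2}\psi_\theta(\gamma z)$. Using $\mu(V_0)=1/2$ and (15), we get
$$\tfrac12\le\tfrac12+(\gamma^2-1)D-(1-\gamma^{-1})\big(\tfrac12-D\big)+o(1).$$
Let $\theta\downarrow0$, divide by $\gamma-1$, and let $\gamma\downarrow1$. This gives $2D\ge\frac12-D$, that is, $12n\rho\ge1/6$. This contradicts (12). □

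### D.2 Proofs of Supporting Lemmas

*Proof of Lemma D.1.* Write $A(w)=\sum_iw_iz_iz_i^\top$. For $\theta>0$, maximize $\sum_iw_i$ over the nonempty compact set of $w\in[0,1]^N$ satisfying
$$w_iz_iz_i^\top\preceq n\pi_i(A(w)+\theta I_n)\qquad\text{for all }i.$$
The $i$th constraint is equivalent to $w_iz_i^\top(A(w)+\theta I_n)^{-1}z_i\le n\pi_i$. These left-hand sides sum to less than $n$, so some constraint $i$ is strict. If $w_i<1$, a small increase of $w_i$ would preserve that constraint and relax the others. The maximizer therefore has a coordinate equal to $1$.

A limit point as $\theta\downarrow0$ gives $w\ne0$ with $w_iz_iz_i^\top\preceq n\pi_iA(w)$ for all $i$. Take $I=\{i:w_i>0\}$, let $\Phi$ be $A(w)^{-1/2}$ on the range of $A(w)$, and set $\ell_i=w_i\|\Phi z_i\|^2$. □

*Proof of Lemma D.2.* Write $u=\partial_eU$, $u'=\partial_e^2U$ and $M=\langle|u'|\rangle$. By (7), $\langle u^2\rangle=\langle u'\rangle\le M$, which is the first inequality.

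Put $h=V-W$ and fix any $\sigma>\langle h^2\rangle^{1/2}$. We use the positive increasing test function
$$\Psi(t)=t+\sqrt{t^2+12\sigma}.$$
Since $\Psi'(t)=\Psi(t)/\sqrt{t^2+12\sigma}$, it satisfies
$$0<\Psi'\le2,\qquad\Psi^2=(t\Psi+12\sigma)\Psi',\qquad\frac1{\Psi'}\le2\Big(1+\frac{t^2}{12\sigma}\Big).\tag{16}$$
Below, $\Psi$ and $\Psi'$ are evaluated at $u$. Define
$$p=\Psi'u',\qquad T=u\Psi-p,\qquad S=\big(2\langle\Psi'\,(u')^2\rangle\big)^{1/2},\qquad\Gamma=\langle T^2\rangle^{1/2}.$$
Then $\langle p^2\rangle\le S^2$. Lemma A.2 justifies each use of (7) that follows.

**Bounding $S$ by $\Gamma$.** Differentiating (6) gives $\partial_eV=2\nabla U\cdot\nabla u-2\operatorname{Lap}u$. Multiply by $\Psi$ and apply (7) in each coordinate to obtain
$$\langle\Psi\,\partial_eV\rangle=2\langle\Psi'\|\nabla u\|^2\rangle\ge S^2.$$
Since $\Psi>0$ and $\partial_eW\le0$, another use of (7) gives
$$\langle\Psi\,\partial_eV\rangle\le\langle\Psi\,\partial_eh\rangle=\langle hT\rangle\le\sigma\Gamma.$$
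Hence
$$S^2\le\sigma\Gamma.\tag{17}$$

**Bounding $\Gamma$ by $S$.** Applying (7) to $u\Psi^2$ gives $\langle u^2\Psi^2\rangle=\langle\Psi^2u'\rangle+2\langle u\Psi p\rangle$. Therefore
$$\Gamma^2=\langle\Psi^2u'\rangle+\langle p^2\rangle.$$
By (16), $\Psi^2u'=(T+p+12\sigma)p$. Cauchy–Schwarz then yields
$$\Gamma^2\le\Gamma S+2S^2+12\sigma S.\tag{18}$$
If $S>3\sigma$, then (18) gives $\Gamma^2<\Gamma S+6S^2$, so $\Gamma<3S$. By (17) this implies $S<3\sigma$, a contradiction. Thus $S\le3\sigma$.

**Bounding $M$.** By Cauchy–Schwarz, (16) and $\langle u^2\rangle\le M$,
$$M^2\le\langle\Psi'\,(u')^2\rangle\,\langle1/\Psi'\rangle\le S^2\Big(1+\frac M{12\sigma}\Big)\le9\sigma^2+\tfrac34\sigma M.$$
This forces $M\le4\sigma$. Letting $\sigma\downarrow\langle h^2\rangle^{1/2}$ completes the proof. □
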